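# What Can Be Lost by Tests of Equal Length? Maximin Efficient Designs for Repeated Item Response Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case D-efficiency of every allocation of items to $J$ time points in a repeated measures growth curve model when the covariance matrix of the random effects is unknown. It depends on the growth curve only through the number $p$ of parameters. The uniform design is the unique maximin efficient design, with efficiency $\min_{1\le k\le p}(k/J)^{k/p}$. For random effects with equal variances and arbitrary correlations we derive a sharp bound, which for long tests becomes $\min_{1\le k\le p}((k+1)/J)^{k/p}$. Under compound symmetry, and for curves with an intercept, the efficiency of the uniform design is monotone in both covariance parameters. Under autoregressive correlation with $J=p$ it always exceeds 99%.

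**Keywords:** D-efficiency; maximin design; growth curve; mixed effect model; uniform design

**MSC classification:** Primary: 62K05. Secondary: 62J05, 62J02, 62P15

## 1 Introduction

In a study of retest effects, the same subjects take an ability test several times, and their mean score is described by a growth curve. The simplest plan uses equally many items on each occasion. Freise, Holling and Schwabe (2022) showed that this uniform design is in general not D-optimal. Their optimal designs, however, require the covariance matrix of the individual abilities, which is rarely known before the study. They also found that the uniform design performed well in their computations. Its efficiency was at least 0.72 for an exponential and 0.79 for a logistic curve, rose with the variance of the random effects and fell with their correlation. It exceeded 99.5% in examples with three time points, three parameters and autoregressive correlation.

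This article asks how much the uniform design can lose at worst, and whether any other design offers a better guarantee. Maximin efficient designs for longitudinal mixed models have been computed numerically within parametric covariance families (Ouwens, Tan and Berger, 2002; Ortega-Azurduy, Tan and Berger, 2009). Analytical minimax results are available for the criterion itself, rather than for the efficiency (Prus, 2018; Wiens, 2024). They use that the loss increases with the covariance matrix, and efficiencies have no such monotonicity in general. Section 2 introduces the model and two tools for comparing designs. Section 3 contains the main results, which hold for every growth curve, first for arbitrary covariance matrices and then for equal variances. In Section 4 we treat compound symmetry and autoregressive correlation. Numerical values follow in Section 5 and open questions in Section 6. The Appendix collects the proofs.

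## 2 General Model Specifications

We use the model of Freise et al. (2022). Each subject answers $I_j$ items at time point $j=1,\dots,J$, with fixed total $I=\sum_j I_j$. The score of subject $n$ on item $i$ at time point $j$ is
$$Y_{nji}=\mu_j(\beta)+\gamma_{nj}+\varepsilon_{nji}.$$
The errors are independent and normal with mean zero and variance $\sigma_\varepsilon^2>0$. The vectors $(\gamma_{n1},\dots,\gamma_{nJ})^T$ are independent of each other and of the errors, and normal with mean zero and nonnegative definite covariance matrix $\Sigma_\gamma$. The growth curve enters through its $J\times p$ Jacobian $A$ at $\beta$, which is assumed to have rank $p$.

An approximate design is a probability vector $w$ of weights $w_j=I_j/I$. Its ordered weights are $w_{(1)}\le\dots\le w_{(J)}$, and $u=(1/J,\dots,1/J)$ is the uniform design. We write $D_w=\operatorname{diag}(w)$, $\mathbf I$ for an identity matrix and $\mathbf 1$ for a vector of ones. With $\Delta=I\Sigma_\gamma/\sigma_\varepsilon^2$, the information matrix is proportional to
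$$M(w)=A^TD_w^{1/2}\big(\mathbf I+D_w^{1/2}\Delta D_w^{1/2}\big)^{-1}D_w^{1/2}A .$$
For fully supported designs this equals $A^T(D_w^{-1}+\Delta)^{-1}A$. We also use these formulas for weights that do not sum to one. The matrix $M(w)$ is continuous in $(w,\Delta)$ and nondecreasing in each weight.

The D-efficiency of $w$ is
$$\operatorname{eff}(w;\Delta)=\Big(\frac{\det M(w)}{\sup_v\det M(v)}\Big)^{1/p}.$$
By continuity, the competitor $v$ may be restricted to fully supported designs. A design is maximin efficient for a class of matrices $\Delta$ if it maximizes the infimum of the efficiency over that class.

The first lemma bounds the gain of a competitor by an average of minors. For $T\subseteq\{1,\dots,p\}$, let $H_T$ be the corresponding principal submatrix of $H$, with $\det H_\emptyset=1$.

**Lemma 1.** *Let $v$ and $w$ be fully supported. There is a $J\times p$ matrix $B$ with orthonormal columns such that $B^TD_v^{1/2}\Delta D_v^{1/2}B=\operatorname{diag}(s_1,\dots,s_p)$ and*
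$$\frac{\det M(v)}{\det M(w)}\le\frac{\sum_T\omega_T\det H_T}{\sum_T\omega_T},\qquad H=B^TD_vD_w^{-1}B,\qquad \omega_T=\prod_{i\notin T}s_i .$$

The second lemma supplies unfavorable covariance matrices. If the random effects are large, the design matters only for those linear combinations of mean scores in which the random effects cancel.

**Lemma 2.** *Let the columns of the $J\times k$ matrix $X$ be a basis of the null space of a nonnegative definite matrix $\Delta_0$, and let $X^TA$ have rank $k\ge1$. For every design $w$, every positive vector $w'\ge w$ and every fully supported design $v$,*
$$\limsup_{t\to\infty}\operatorname{eff}(w;t\Delta_0)^p\le\frac{\det(X^TD_v^{-1}X)}{\det(X^TD_{w'}^{-1}X)} .$$

## 3 Maximin Efficient Designs

### 3.1 The Case of Arbitrary Covariance

Without random effects, no weight of a D-optimal design exceeds $1/p$ (see e.g. Pukelsheim, 1993, Chapter 8), and hence $\operatorname{eff}(u;0)\ge p/J$. For most growth curves this bound is far from the actual efficiency. With random effects the bound on the weights is lost, but the worst case becomes the same for all curves.

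**Theorem 1.** *For every growth curve and every design $w$,*
$$\inf_{\Delta\ge0}\operatorname{eff}(w;\Delta)=\min_{1\le k\le p}\big(k^k\,w_{(1)}\cdots w_{(k)}\big)^{1/p}.$$

By the inequality of arithmetic and geometric means, $w_{(1)}\cdots w_{(k)}<J^{-k}$ for all $k$ unless $w=u$. This solves the maximin problem.

**Corollary 1.** *For every growth curve, the uniform design is the unique maximin efficient design over all covariance matrices. Its worst case efficiency is $\min_{1\le k\le p}(k/J)^{k/p}$.*

This value equals $p/J$ when $J\ge ep$. For $J=p$ it exceeds $e^{-1/e}\approx0.692$ and tends to this constant as $J\to\infty$. Since $A$ does not appear in Theorem 1, the corollary remains true if the worst case is also taken over any set of values of $\beta$ at which $A$ has rank $p$.

Even a time point whose mean does not depend on $\beta$ must receive its full share of items. In the ratio model $\mu_1=0$, $\mu_2=\beta_1$, for example, the worst case efficiency is $\min(w_1,w_2)$.

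### 3.2 The Case of Equal Variances

The unfavorable matrices behind Theorem 1 have very different variances at different time points. Compound symmetry, autoregressive correlation and all other stationary structures exclude this. We therefore consider
$$\Delta=aR,\qquad a=I\sigma_\gamma^2/\sigma_\varepsilon^2,$$
where $\sigma_\gamma^2$ is the common variance and $R$ is an arbitrary correlation matrix. The standardized variance ratio $a$ is proportional to the total number of items. Let $\mathcal E(a_0)$ be the class of these matrices with $a\ge a_0\geq 0$, and put
$$c=\min_{1\le k\le p}\Big(\frac{k+1}{J}\Big)^k,\qquad d(a)=\Big(\frac pJ\Big)^p\frac{1+a}{1+ap/J}.$$

**Theorem 2.** *Let $J\ge3$.*

*(i) For every growth curve and every correlation matrix $R$,*
$$\operatorname{eff}(u;aR)^p\ge\min\{c,d(a)\}.$$

*(ii) For every growth curve, every design $w$, every $a_0$ and $1\le k\le\min(p,J-2)$,*
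$$\inf_{\Delta\in\mathcal E(a_0)}\operatorname{eff}(w;\Delta)^p\le\big(w_{(1)}+\dots+w_{(k+1)}\big)^k .$$
*This remains true if all correlations are required to be positive.*

*(iii) For every $a$ there is a linear growth curve model with $\operatorname{eff}(u;a\mathbf 1\mathbf 1^T)^p\le d(a)$.*

The minimum defining $c$ is attained at some $k\le J-2$. For this $k$ the right hand side in (ii) equals $c$ if $w=u$ and is smaller otherwise. Further, $d(a)$ is nondecreasing with limit $(p/J)^{p-1}\ge c$. Thus $\min\{c,d(a_0)\}^{1/p}$ is exactly the worst case efficiency of $u$ over $\mathcal E(a_0)$ and all growth curves. For a fixed curve we obtain the following.

**Corollary 2.** *Let $J\ge3$ and fix any growth curve. If $d(a_0)\ge c$, then $u$ is the unique maximin efficient design over $\mathcal E(a_0)$, with worst case efficiency*
$$c^{1/p}=\min_{1\le k\le p}\Big(\frac{k+1}{J}\Big)^{k/p}.$$
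*In all cases the worst case efficiency of $u$ tends to $c^{1/p}$ as $a_0\to\infty$, and every other design has a smaller limit.*

For $J=p$ the condition holds with $a_0=0$. In general it holds for all sufficiently large $a_0$, unless the minimum defining $c$ is attained at $k=p-1$.

## 4 Efficiency under Structured Covariance

### 4.1 Compound Symmetry

Let $R=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho\le1$. We say that the curve has an intercept if $\mathbf 1$ lies in the column space of $A$. This holds for the straight line, exponential and logistic curves of Freise et al. (2022). For this covariance structure the pattern seen in their computations is a general law.

**Theorem 3.** *Under compound symmetry, and for every growth curve with an intercept, the efficiency of the uniform design is nondecreasing in $a$ and nonincreasing in $\rho$. In particular, it is smallest in the model without random effects.*

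For a straight line on equally spaced time points, the optimal design without random effects puts weight $1/2$ on each endpoint. The exact worst case under compound symmetry is therefore $\sqrt{(J+1)/(3(J-1))}$, which exceeds $1/\sqrt3$ for every $J$.

### 4.2 Autoregressive Correlation in the Case $J=p$

For $J=p$ the uniform design is optimal under compound symmetry (Freise et al., 2022, Lemma 4). Under autoregressive correlation, $R_{jj'}=\rho^{|j-j'|}$, it is always close to optimal.

**Theorem 4.** *Let $J=p$ and let the correlation be autoregressive. For all $J$, $a\ge0$ and $0\le\rho\le1$,*
$$\operatorname{eff}(u;aR)\ge\exp\Big(-\min\Big\{\frac1{100},\frac1{5J}\Big\}\Big)>0.99 .$$
*The constant $0.99$ cannot be replaced by $0.996$.*

One might expect the efficiency to tend to one uniformly over all stationary structures. This is false. Let $2k\le J$ and let the random effects be periodic with period $J-k$ and independent within one period. The null space of $R$ is then spanned by the $k$ differences between the unit vectors at $j$ and $j+J-k$. In Lemma 2, let $v$ tend to the uniform design on the $2k$ time points involved. This gives
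$$\limsup_{a\to\infty}\operatorname{eff}(u;aR)\le(2k/J)^{k/J}.$$
The right hand side tends to $e^{-1/(2e)}\approx0.832$ when $2k/J\to1/e$.

## 5 Numerical Values

Table 1 evaluates the guarantees for $J=7$, the case displayed by Freise et al. (2022). With their $I=100$ items, $a\ge50$ means that $\sigma_\gamma^2\ge\sigma_\varepsilon^2/2$.

**Table 1.** Worst case efficiency of the uniform design for $J=7$, rounded down.

| Growth curve | $p$ | Arbitrary covariance | Equal variances, $a\ge50$ |
|---|---|---|---|
| straight line | 2 | 0.285 | 0.428 |
| exponential | 3 | 0.428 | at least 0.563 |
| logistic | 4 | 0.529 | 0.654 |
| unstructured | 7 | 0.695 | 0.784 |

Seven entries are exact maximin values. For the exponential curve with equal variances we have $d(50)<c$, and by Theorem 2(ii) no design can guarantee $0.569$. For comparison, compound symmetry raises the guarantee for the straight line to $2/3$.

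## 6 Discussion

If nothing is known about the covariance of the random effects, equal test lengths give the best possible guarantee, and knowledge of the growth curve cannot improve it. Under the condition of Corollary 2 the same is true when the variances are known to be equal. In these situations an unequal allocation needs more information about the covariance to be justified on maximin grounds.

The gain from equal variances has a geometric explanation. Every subspace is the null space of a covariance matrix, but the null space of a correlation matrix cannot be too close to a coordinate subspace. This restriction has been studied in factor analysis and ellipsoid fitting (see Saunderson, Chandrasekaran, Parrilo and Willsky, 2012). Theorem 2 gives its exact effect on the D-efficiency.

Three questions remain open. We do not know whether $d(a)$ can be omitted from Theorem 2(i) for curves with an intercept. We do not know whether $e^{-1/(2e)}$ is the worst case over all stationary structures for $J=p$, where Theorem 2 gives only $e^{-1/e}$ as $J\to\infty$. Finally, the monotonicity observed numerically under autoregressive correlation for $J>p$ is not covered by Theorem 3.

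## Appendix: Proofs

### Proof of Lemma 1

Put $L=(D_v^{-1}+\Delta)^{-1}AM(v)^{-1}$. Then $L^TA=\mathbf I$ and $L^T(D_v^{-1}+\Delta)L=M(v)^{-1}$. By the Gauss–Markov theorem, $M(w)^{-1}\le L^T(D_w^{-1}+\Delta)L$. Hence
$$\frac{\det M(v)}{\det M(w)}\le\frac{\det\big(L^T(D_w^{-1}+\Delta)L\big)}{\det\big(L^T(D_v^{-1}+\Delta)L\big)}.$$
The right hand side depends only on the column space of $L$. Let $B$ be an orthonormal basis of the column space of $D_v^{-1/2}L$, rotated so that $S=B^TD_v^{1/2}\Delta D_v^{1/2}B$ is diagonal. Replacing $L$ by $D_v^{1/2}B$ turns the bound into $\det(H+S)/\det(\mathbf I+S)$. Expanding both determinants in the diagonal entries of $S$ gives the result. ∎

### Proof of Lemma 2

Let the columns of $Z$ be a basis of the orthogonal complement of the column space of $A$. Jacobi's identity for complementary minors shows that, for positive definite $C$, the determinant of $A^TC^{-1}A$ is a constant multiple of $\det(Z^TCZ)/\det C$. For $J=p$ the numerator is read as one.

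Take $C=D_y^{-1}+t\Delta_0$ for a positive vector $y$. The rank condition says that no nonzero null vector of $\Delta_0$ is orthogonal to the columns of $A$. So $Z^T\Delta_0Z$ is positive definite. As $t\to\infty$,
$$\det(Z^TCZ)\sim c_1t^{J-p},\qquad \det C\sim c_2t^{J-k}\det(X^TD_y^{-1}X),$$
with positive constants that do not depend on $y$. Apply this with $y=w'$ and $y=v$ in the inequality $\operatorname{eff}(w;t\Delta_0)^p\le\det M(w')/\det M(v)$. ∎

### Proof of Theorem 1

For the lower bound we may assume that $w$ is fully supported, since otherwise the bound is zero. Let $|T|=k\ge1$ in Lemma 1. By the Cauchy–Binet formula,
$$\det H_T=\sum_{|K|=k}\det(B_{K,T})^2\prod_{j\in K}\frac{v_j}{w_j},\qquad \sum_{|K|=k}\det(B_{K,T})^2=1,$$
where $B_{K,T}$ has rows $K$ and columns $T$. As $\prod_{j\in K}v_j\le k^{-k}$, we get $\det H_T\le(k^kw_{(1)}\cdots w_{(k)})^{-1}$. Also $\det H_\emptyset=1\le1/w_{(1)}$. The lower bound follows from Lemma 1.

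For the upper bound fix $k\le p$ and let $K$ index the $k$ smallest weights. Let $E$ consist of the unit vectors indexed by $K$, let $A_k$ consist of the first $k$ columns of $A$, and put $X=E+\epsilon A_k$. The polynomial $\epsilon\mapsto\det(X^TA_k)$ has leading coefficient $\det(A_k^TA_k)>0$. Hence $X^TA$ has rank $k$ for all small $\epsilon\ne0$.

Apply Lemma 2 to the orthogonal projection $\Delta_0$ whose null space is spanned by $X$, and let $\epsilon\to0$. This gives $\inf_\Delta\operatorname{eff}(w;\Delta)^p\le\prod_{j\in K}w_j'/v_j$. Finally let $w'\to w$ and $v_j\to1/k$ for $j\in K$. ∎

### Proof of Theorem 2

We use the following inequality twice.

**Lemma 3.** *Let $v$ be a design, let $\pi_j\in[0,1]$ have sum $k$, and let $z_j\ge0$ have sum $\zeta$. If $z_j\le(1-\pi_j)\zeta$ for all $j$ and $\zeta\le\sum_j\sqrt{v_jz_j}$, then*
$$\sum_jv_j\pi_j\le1-\frac{\zeta}{k+1}.$$

*Proof.* We may assume $\zeta>0$. If $\pi_j=1$, then $z_j=0$. Otherwise
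$$\frac{z_j}{1-\pi_j}=z_j+\pi_j\frac{z_j}{1-\pi_j}\le z_j+\pi_j\zeta .$$
The Cauchy–Schwarz inequality therefore gives $\zeta^2\le(k+1)\zeta\sum_jv_j(1-\pi_j)$. ∎

*Part (i).* Fix a fully supported $v$. By continuity we may assume that $a>0$ and that $R$ is positive definite. Apply Lemma 1 with $w=u$, so that $H=JB^TD_vB$ and all $s_i$ are positive. With $e_m$ the $m$th elementary symmetric polynomial, the lemma reads
$$\frac{\det M(v)}{\det M(u)}\le\frac{\sum_{k=0}^pe_{p-k}(s)\,r_k}{\sum_{k=0}^pe_{p-k}(s)},\qquad r_k=\frac{\sum_{|T|=k}\omega_T\det H_T}{e_{p-k}(s)}. \tag{1}$$

Put $P=BB^T$ and $G=D_v^{1/2}R^{1/2}$. Because $R$ has unit diagonal, the $j$th row of $G$ has squared length $v_j$. In particular $G$ has Frobenius norm one, and
$$\theta=\|PG\|_F^2=e_1(s)/a\in(0,1].$$
Let $z_j$ be the squared length of the $j$th row of $G'=(\mathbf I-P)G$. Since $G'=(\mathbf I-P)G'$, we have
$$\sum_jz_j=1-\theta,\qquad z_j\le(1-P_{jj})(1-\theta). \tag{2}$$

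*Step 1: the term $r_p$.* We have $1-\theta=\operatorname{tr}(G^TG')\le\sum_j\sqrt{v_jz_j}$. Lemma 3 with $\pi_j=P_{jj}$ gives
$$\operatorname{tr}H=J\sum_jv_jP_{jj}\le J\,\frac{p+\theta}{p+1}.$$
From $\det H\le(\operatorname{tr}H/p)^p$ and convexity we obtain
$$r_p\le\Big((1-\theta)\frac J{p+1}+\theta\frac Jp\Big)^p\le(1-\theta)\Big(\frac J{p+1}\Big)^p+\theta\Big(\frac Jp\Big)^p. \tag{3}$$

*Step 2: the other terms.* We show that
$$r_k\le\Big(\frac J{k+1}\Big)^k,\qquad 0\le k<p. \tag{4}$$
As $r_0=1$, let $k\ge1$. Draw a set $T$ of size $k$ with probability proportional to $\omega_T$, that is, to $\prod_{i\in T}s_i^{-1}$. Put $q_i=\Pr(i\in T)$ and $\pi_j=\sum_iq_iB_{ji}^2$. Then $0\le\pi_j\le P_{jj}$ and $\sum_j\pi_j=k$.

The function $e_k^{1/k}$ is concave on the positive orthant (Marcus and Lopes, 1957). Hence so is
$$h\mapsto\Big(\mathrm E\prod_{i\in T}h_i\Big)^{1/k}=\Big(\frac{e_k(h_1/s_1,\dots,h_p/s_p)}{e_k(1/s_1,\dots,1/s_p)}\Big)^{1/k}.$$
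Its tangent plane at $h=\mathbf 1$ is $\sum_iq_ih_i/k$. Together with Hadamard's inequality this gives
$$r_k\le\mathrm E\prod_{i\in T}H_{ii}\le\Big(\frac1k\sum_iq_iH_{ii}\Big)^k=\Big(\frac Jk\sum_jv_j\pi_j\Big)^k. \tag{5}$$

Let $m=p-k$ and let $s_{-i}$ be $s$ without its $i$th entry. Then
$$e_m(s)=s_ie_{m-1}(s_{-i})+e_m(s_{-i})\le e_1(s)\,e_{m-1}(s_{-i}),$$
and therefore
$$1-q_i=\frac{s_ie_{m-1}(s_{-i})}{e_m(s)}\ge\frac{s_i}{a\theta}.$$
The rows of $B^TG$ are orthogonal with squared lengths $s_i/a$. So the $j$th row of $PG$ has squared length $\sum_iB_{ji}^2s_i/a\le\theta(P_{jj}-\pi_j)$. From $G=PG+G'$, (2) and the Cauchy–Schwarz inequality,
$$\sqrt{v_j}\le\sqrt{\theta(P_{jj}-\pi_j)}+\sqrt{(1-\theta)(1-P_{jj})}\le\sqrt{1-\pi_j}.$$
Lemma 3, now with $v$ in place of $z$, yields $\sum_jv_j\pi_j\le k/(k+1)$. Inserting this in (5) proves (4).

*Step 3: combining the terms.* In (1), $r_p$ has weight $1$ and $r_{p-1}$ has weight $a\theta$. By (3) and (4),
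$$r_p+a\theta\,r_{p-1}\le\frac{1-\theta}{c}+\frac{\theta(1+a)}{d(a)}\le\frac{1+a\theta}{\min\{c,d(a)\}}.$$
All remaining $r_k$ are at most $1/c$, by (4) and $c<1$. So the right hand side of (1) is at most $1/\min\{c,d(a)\}$.

*Part (ii).* Let $K$ index the $k+1$ smallest weights. The $J\times(J-k)$ matrices $F$ with rows of unit length form a product of spheres. This is a connected real analytic manifold, since $J-k\ge2$.

It contains a matrix with $\operatorname{rank}(A,F)=J$. Indeed, the vectors with entries $\pm(J-k)^{-1/2}$ span $\mathbb R^J$, and $J-p\le J-k$ of them complete the columns of $A$ to a basis. Some minor of order $J$ of $(A,F)$ is thus a nonzero analytic function. Consequently the matrices $F$ with $\operatorname{rank}(A,F)=J$ are dense.

Choose $F_0$ so that its rows indexed by $K$ coincide and its $J-k$ distinct rows are linearly independent with positive inner products. The null space of $F_0F_0^T$ consists of the vectors supported on $K$ with sum zero. For the basis $X_0$ of differences between the unit vectors in $K$ and a fixed one of them,
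$$\det(X_0^TD_y^{-1}X_0)=\sum_{j\in K}y_j\Big/\prod_{j\in K}y_j .$$

Let $F\to F_0$ within the dense set. Eventually $R=FF^T$ is a correlation matrix of rank $J-k$ with positive entries, and its null space has a basis $X\to X_0$. The matrix $X^TA$ has rank $k$ because $\operatorname{rank}(A,F)=J$. Apply Lemma 2, pass to the limit in $F$, and let $v_j\to1/(k+1)$ on $K$. We obtain
$$\inf_{\Delta\in\mathcal E(a_0)}\operatorname{eff}(w;\Delta)^p\le(k+1)^{k+1}\frac{\prod_{j\in K}w'_j}{\sum_{j\in K}w'_j}\le\Big(\sum_{j\in K}w_j'\Big)^k .$$
Now let $w'\to w$.

*Part (iii).* Let $A$ consist of the first $p$ columns of $J\mathbf I_J+a\mathbf 1\mathbf 1^T$, and let $v$ be uniform on the first $p$ time points. With the $p\times p$ matrix $C=J\mathbf I_p+a\mathbf 1\mathbf 1^T$ we have $M(u)=C$ and $M(v)=C(p\mathbf I_p+a\mathbf 1\mathbf 1^T)^{-1}C$. Hence
$$\frac{\det M(u)}{\det M(v)}=\frac{p^p(1+a)}{J^{p-1}(J+ap)}=d(a).\qquad∎$$

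### Proof of Theorem 3

Bars denote averages over $j$. For a positive vector $v$ put $x_j=Jv_j$ and
$$\lambda=\frac{a(1-\rho)}{J+a(1-\rho)},\qquad g=\frac{a\rho J}{J+a(1-\rho)},\qquad \frac1{z_j}=\frac{1-\lambda}{x_j}+\lambda .$$
Then $D_v^{-1}+\Delta=(J+a(1-\rho))(D_z^{-1}+g\mathbf 1\mathbf 1^T)$. If $Ab=\mathbf 1$, the inverse of $A^T(D_z^{-1}+g\mathbf 1\mathbf 1^T)^{-1}A$ is $(A^TD_zA)^{-1}+gbb^T$, as usual for a random intercept (cf. Schwabe and Schmelter, 2008). Therefore
$$\frac{\det M(v)}{\det M(u)}=\frac{\det(A^TD_zA)}{\det(A^TA)}\cdot\frac{1+g}{1+g\bar z}. \tag{6}$$

Let $v$ be a design. Then $\bar x=1$, and $\bar z\le1$ by Jensen's inequality. For changed parameters, marked by primes, we construct a positive vector $x'$ with $\bar x'\le1$ for which (6) is at least as large. This suffices, because $M$ is nondecreasing in the weights.

If $\rho$ increases, then $\lambda'\le\lambda$ and $g'\ge g$. Define $x'$ by
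$$\frac{1-\lambda'}{x'_j}=\frac{1-\lambda}{x_j}+(\lambda-\lambda').$$
Then $x_j'$ is a weighted harmonic mean of $x_j$ and $1$, with weights independent of $j$. It is bounded by the corresponding arithmetic mean, so $\bar x'\le1$. Moreover $z'=z$, and (6) is nondecreasing in $g$.

If $a$ decreases, then $\lambda'=t\lambda$ and $g'=tg$ for a common $t\in[0,1]$. Define $x'$ by
$$\frac{1-t\lambda}{x'_j}=\frac{t(1-\lambda)}{x_j}+(1-t)\frac{\bar z}{z_j}.$$
Now $x_j'$ is a weighted harmonic mean of $x_j$ and $z_j/\bar z$, so again $\bar x'\le1$. Here $z'=z/\eta$ with $\eta=t+(1-t)\bar z\le1$. The effect on (6) is to replace its last factor by
$$\eta^{1-p}\,\frac{t(1+g)+(1-t)}{t(1+g\bar z)+(1-t)\bar z}.$$
This is at least $(1+g)/(1+g\bar z)$, because $1/\bar z\ge(1+g)/(1+g\bar z)$. ∎

### Proof of Theorem 4

For $a=0$ the uniform design is optimal, so let $a>0$. Put $\Gamma=aR/J$ and $x=Jv$, and let $\pi_j$ be the $j$th diagonal entry of $(\mathbf I+\Gamma)^{-1}$. Draw a subset $K$ of the time points with probability $\det\Gamma_{K^c}/\det(\mathbf I+\Gamma)$. The cofactor formula gives $\Pr(j\in K)=\pi_j$. Since $J=p$, Jensen's inequality yields
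$$\frac{\det M(u)}{\det M(v)}=\frac{\det(D_x^{-1}+\Gamma)}{\det(\mathbf I+\Gamma)}=\mathrm E\prod_{j\in K}x_j^{-1}\ge\prod_jx_j^{-\pi_j}.$$
Under $\bar x=1$ the last product is smallest at $x_j=\pi_j/\bar\pi$. Thus
$$-\log\operatorname{eff}(u;aR)\le\delta:=\frac1J\sum_j\pi_j\log\frac{\pi_j}{\bar\pi}.$$

*The range of the $\pi_j$.* Consider a Gaussian autoregressive sequence with covariance matrix $\Gamma$, observed with independent standard normal errors. Let $\ell_j$ be the inverse conditional variance of its $j$th term given the earlier observations. Then $\ell_1=J/a$ and $\ell_{j+1}=f(\ell_j)$, where
$$\frac1{f(\ell)}=\frac{\rho^2}{1+\ell}+\frac{1-\rho^2}{\ell_1}.$$
For $\ell\ge\ell_1$ we have $f(\ell)\le1+\ell$, and hence $0\le f'(\ell)=\rho^2f(\ell)^2/(1+\ell)^2\le1$. As $f(\ell_1)\ge\ell_1$, the increments of the sequence $\ell_j$ are nonnegative and nonincreasing.

By the Markov property and time reversal, the inverse conditional variance of the $j$th term given all observations except the $j$th is
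$$o_j=\ell_j+\ell_{J+1-j}-\ell_1 .$$
This is the two-filter formula of Gaussian smoothing. The conditional variance of the $j$th observation given the others is $1/\pi_j=1+1/o_j$.

Put $\kappa=\ell_J$. The monotonicity of the increments gives $\kappa\le o_j\le2\kappa-\ell_1$. Consequently
$$m\le\pi_j\le m':=\frac{2m}{1+m},\qquad m=\frac\kappa{1+\kappa}\in(0,1).$$

*The bound $1/100$.* Let $h(y)$ be the chord of $y\log y$ over $[m,m']$ minus $y\log y$. By convexity $\delta\le h(\bar\pi)$. The cubic
$$\frac{(y-m)(m'-y)(2m+2m'-y)}{6mm'}$$
vanishes at both endpoints, as does $h$. Its second derivative is $-(m+m'-y)/(mm')\le-1/y=h''(y)$, so it dominates $h$ on $[m,m']$. It follows that
$$\delta\le\frac{(m'-m)^2(m+2m')}{24mm'}=\frac{5+m}{48}\cdot\frac{m(1-m)^2}{(1+m)^2}.$$
The logarithmic derivative of this bound is $1/m+1/(5+m)-4/(1-m^2)$, which is negative for $m\ge1/4$. So we may take $m\le1/4$. The second factor is largest at $m=\sqrt5-2$, where it equals $(5\sqrt5-11)/2<0.091$. Hence $\delta<5.25\cdot0.091/48<1/100$.

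*The bound $1/(5J)$.* The ratio $f(\ell)/(1+\ell)$ is nonincreasing and $f(\kappa)\ge\kappa$. For $j<J$ this gives
$$\kappa-\ell_{j+1}\le\frac\kappa{1+\kappa}(\kappa-\ell_j).$$
Put $b=\kappa-\ell_1\in[0,\kappa]$ and $o=\kappa+b$. Then $0\le o-o_j\le b$ and
$$\sum_j(o-o_j)=2\sum_j(\kappa-\ell_j)\le2b(1+\kappa).$$
The sum $\sum_j(\pi_j\log(\pi_j/y)-\pi_j+y)$ is minimal at $y=\bar\pi$, where it equals $J\delta$. By $\log t\le t-1$ it is at most $\sum_j(y-\pi_j)^2/y$. For $y=o/(1+o)$ we have $0\le y-\pi_j\le(o-o_j)/((1+o)(1+\kappa))$, and so
$$J\delta\le\frac{2b^2}{(\kappa+b)(1+\kappa+b)(1+\kappa)}\le\frac{\kappa}{(1+2\kappa)(1+\kappa)}<\frac15 .$$

*The constant $0.996$.* Let $J=4$, $a(1-\rho^2)=12$ and $\rho\to1$. Then $3\Gamma^{-1}$ tends to the tridiagonal matrix $\Lambda$ with diagonal $(1,2,2,1)$ and off-diagonal entries $-1$. For $x=(7,9,9,7)/8$,
$$\frac{\det M(u)}{\det M(v)}\to\frac{\det(\Lambda+3D_x)}{\det(\Lambda+3\mathbf I)\prod_jx_j}=\frac{951\cdot1415}{345\cdot63^2}<0.983<0.996^4.\qquad∎$$
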